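# Arbitrarily Weak Confounding Can Make a Deconfounding Flow Forget Its Input

Claude

*Autonomous unpublished manuscript*

## Abstract

Deconfounding flows generate counterfactual outcomes by editing observed ones. Without confounding, time-reversal symmetry returns every sample to its starting point. We ask whether this remains approximately true under weak confounding. We show that it does not, and we determine the worst case exactly. In every dimension $p\ge2$ there are models in which the propensity is arbitrarily close to $1/2$, the counterfactual-to-observational density ratio is uniformly arbitrarily close to one, and $p-1$ coordinates are exactly confounder-invariant, yet the flow redraws those coordinates according to its training coupling. Their distribution can be prescribed to any accuracy. The result covers independent, entropic and minibatch-entropic couplings. Under the independent coupling, the output is asymptotically independent of the input. We also prove a dimension-free stability bound for any coordinate that is independent of the others.

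## 1 Introduction

Counterfactual generation asks for samples of the outcome $Y$ that would be seen if a treatment $A$ were set to $a$ throughout a population. Dance et al. (2026) obtain such samples by using flow matching to transport the observational law $\mathbb P_{Y\mid a}$ to the counterfactual law $\mathbb P_{Y(a)}$. They call the result a *deconfounding flow*, and two of their theorems explain why it might act as a light edit. The Brenier map is close to the identity under weak confounding (their Theorem 3.2), and some transport preserves a given confounder-invariant feature (their Theorem 3.3). In their image experiments, the learned flows do preserve content.

Neither theorem concerns the map that their estimators target in dimension $p\ge2$. That map comes from an ODE fitted to straight paths between randomly paired samples, and its trajectories can be long even without confounding. In that case a sample comes back because the second half of its trajectory retraces the first. This raises a question:

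> *If confounding is weak, must a deconfounding flow nearly return each sample, or at least its confounder-invariant content?*

The answer is no, and we make three contributions.

1. We construct models with arbitrarily weak confounding in which the input and output content are jointly distributed almost like a training pair (Theorem 3.1).
2. We deduce the exact worst-case edit size as confounding vanishes. It is the full cost of the training coupling, although the optimal transport cost tends to zero (Corollary 3.2).
3. We show that independence from the remaining coordinates, unlike confounder-invariance, does protect a feature (Theorem 3.3).

All results concern exact population velocity fields. Proofs are in Appendix A.

## 2 Background and Related Work

All laws have finite second moments, and $W_2$ is the quadratic Wasserstein distance. We write $\mu=\mathbb P_{Y\mid a}$ and $\nu=\mathbb P_{Y(a)}=\int\mathbb P_{Y\mid x,a}\,d\mathbb P_X(x)$ for laws on $\mathbb R^p$. The propensity is $\pi_a(x)=\mathbb P(A=a\mid X=x)$, and $g=d\nu/d\mu$.

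### 2.1 Training Couplings and Their Flows

For $\varepsilon\in(0,\infty]$, the entropic coupling of $\mu$ and $\nu$ minimizes
$$\int\|y_1-y_0\|^2d\gamma+\varepsilon\,\mathrm{KL}(\gamma\mid\mu\otimes\nu).$$
For $\varepsilon=\infty$ it is $\mu\otimes\nu$. Its minibatch version draws $B$ independent points from each law, computes the entropic plan between the batches, and samples one pair from that plan. A **training rule** $\Gamma(\mu,\nu)$ is any of these couplings, with $\varepsilon$ and $B$ fixed. The independent rule is the population version of DecFM-I in Dance et al. (2026). The others idealize their DecFM-EOT, which builds on Tong et al. (2024).

Given $(Y_0,Y_1)\sim\gamma$, put $Y_t=(1-t)Y_0+tY_1$. Flow matching targets the velocity
$$v_t(y)=\mathbb E[Y_1-Y_0\mid Y_t=y]$$
(Lipman et al., 2023; Liu et al., 2023). A **flow of $\gamma$** is an absolutely continuous process $Z$ with $\dot Z_t=v_t(Z_t)$ for almost every $t$ and $Z_t\overset d=Y_t$ for all $t$. One exists by the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1). If $v$ is locally Lipschitz, the flow is unique and $Z_1$ is a function of $Z_0$. This holds for the independent coupling of positive densities that are bounded together with their gradients, as ours will be. Our results apply to every flow.

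By Jensen's inequality, as in Liu et al. (2023),
$$\mathbb E\|Z_1-Z_0\|^2\le\mathbb E\int_0^1\|\dot Z_t\|^2dt\le\mathbb E\|Y_1-Y_0\|^2.\tag{1}$$
If $\mu=\nu$, the training coupling is symmetric and $v_{1-t}=-v_t$. When solutions are unique, this gives $Z_{1-t}=Z_t$, and so $Z_1=Z_0$.

### 2.2 Existing Results on Flow Maps

The antisymmetry of $v$ is studied by Wang et al. (2026). Hertrich et al. (2025) show that flows commute with invertible linear maps and recover the optimal map when $p=1$. They also give non-optimal fixed points of rectification. Mena et al. (2025) develop perturbation theory for the flow map under regularity assumptions, and Chewi et al. (2026) prove near-Lipschitz stability for a Gaussian source when one target is regular. For counterfactual flows, Guan et al. (2026) bound the error in the generated distribution. Our question concerns the joint law of input and output.

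The closest negative result is the observation that a flow memorizes training pairs whose paths do not meet (Reu et al., 2025). This makes it easy to obtain large edits between weakly close laws: take two different point clouds and smooth them very slightly. Such laws are nearly mutually singular. When $g\approx1$, every training path instead meets a reversed path of almost equal weight at $t=1/2$, and that collision tends to send samples back. We are not aware of an earlier instability result in this regime.

## 3 How Much Can a Deconfounding Flow Edit?

### 3.1 Loss of Content Under Arbitrarily Weak Confounding

Let $p\ge2$. We call the first $p-1$ coordinates $\phi(y)$ the *content* of $y$. Fix a law $\rho$ on $\mathbb R^{p-1}$, and regard it also as a law on $\mathbb R^{p-1}\times\{0\}$. Let $\mathcal M_\delta(\rho)$ be the class of models satisfying the following conditions.

- **Weak confounding.** For all $x$, $|\pi_a(x)-\frac12|\le\delta$ and $\|d\mathbb P_{Y\mid x,a}/d\mu-1\|_\infty\le\delta$. In particular, $\|g-1\|_\infty\le\delta$.
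- **Invariant content.** $\phi(Y)\perp\!\!\!\perp X\mid A=a$.
- **Prescribed data.** $W_2(\mu,\rho)\le\delta$.

**Theorem 3.1 (The flow can reproduce its training coupling).** *Fix $p\ge2$, a training rule $\Gamma$, a law $\rho$ and $\delta>0$. There is a model in $\mathcal M_\delta(\rho)$, with binary $A$ and $X$ and smooth positive outcome densities, such that every flow $Z$ of $\Gamma(\mu,\nu)$ satisfies*
$$W_2\Big(\mathrm{Law}\big(\phi(Z_0),\phi(Z_1)\big),\ \Gamma(\rho,\rho)\Big)\le\delta .$$

For the independent rule, $\Gamma(\rho,\rho)=\rho\otimes\rho$. For example, take $p=2$ and $\rho$ uniform on $\{-1,1\}$. The sign of the content is unrelated to the confounder, yet the deterministic flow flips it with probability arbitrarily close to $1/2$. The restriction $p\ge2$ is necessary, since one-dimensional flow maps are monotone.

**Corollary 3.2 (Exact worst-case edit size).** *With the supremum taken over models in $\mathcal M_\delta(\rho)$ and their flows,*
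$$\lim_{\delta\downarrow0}\ \sup\ \mathbb E\|Z_1-Z_0\|^2=\int\|y_1-y_0\|^2\,d\Gamma(\rho,\rho),
\qquad
\lim_{\delta\downarrow0}\ \sup\ W_2(\mu,\nu)=0 .$$
*The first limit is positive unless $\rho$ is a point mass. For the independent rule it equals $2\operatorname{tr}\operatorname{Cov}(\rho)$.*

Thus weak confounding gives no uniform improvement on (1), although that inequality uses nothing about confounding.

### 3.2 Small Edits for Independent Features

The examples rely on fine dependence between the content and the last coordinate. Without such dependence, the independent rule is stable.

**Theorem 3.3 (Dimension-free rank stability).** *Suppose that under $\mu$ the first coordinate is independent of the others and has a bounded continuous density, with distribution function $F$. If $g_-\le g\le g_+$, every flow of $\mu\otimes\nu$ satisfies*
$$\mathbb E\big|F(Z_1^1)-F(Z_0^1)\big|\le\frac{g_+-g_-}{4}.$$

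The ratio $g$ may depend on all coordinates. Since $g(y)=\mathbb E[\mathbb P(A=a)/\pi_a(X)\mid Y=y,A=a]$, one may take $g_+=\mathbb P(A=a)/\inf\pi_a$ and $g_-=\mathbb P(A=a)/\sup\pi_a$. By linear equivariance, the theorem covers every nonzero linear feature of a nondegenerate Gaussian $\mu$.

## 4 Construction of the Examples

We concentrate the training paths near finitely many lines. A sample always reverses direction at $t=1/2$, and we arrange for it to reverse exactly once more. It meets a *gate* just before $1/2$ and the mirror image of that gate just after. Whether a gate reflects the sample depends on the phase of its last coordinate. Without confounding, both gates act or neither does. Weak confounding shifts the phase by half a period, so exactly one acts.

### 4.1 Lines, Crossings and Gates

Write $y=(c,u,s)\in\mathbb R\times\mathbb R^{p-2}\times\mathbb R$ and $w=(u,s)$. The block $u$ is absent when $p=2$.

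Fix points $y_I^\circ=(c_I^\circ,u_I^\circ)$, $I\le N$, with $c_1^\circ<\dots<c_N^\circ$. Their uniform distribution will approximate $\rho$. Split each point into a *cluster* of $K$ *labels* $i=(I,k)$. Choose positions $c_i$ that are within $\eta$ of $c_I^\circ$, increasing in $k$, and algebraically independent over $\mathbb Q$. Here $\eta$ is less than a quarter of the smallest gap between the $c^\circ_I$.

A pair $\ell=(i,j)$ defines the **line** $\ell(t)=(1-t)c_i+tc_j$, with source $i$ and target $j$. Its reversal is $\bar\ell=(j,i)$. Distinct lines $(i,j)$ and $(i',j')$ form a **crossing** at time $t\in(0,1)$ exactly when $i\ne i'$, $j\ne j'$ and
$$\frac{t}{1-t}=\frac{c_i-c_{i'}}{c_{j'}-c_j}.\tag{2}$$
A line and its reversal cross at $t=1/2$. For every other crossing, the two linear forms in (2) are not proportional. By algebraic independence, their ratio is then irrational and determines the crossing. Hence these other crossings occur at distinct times, none equal to $1/2$, and no three lines meet at a point with $0<t<1$.

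Let $\mathcal E$ be the set of crossings $E$ with time $t_E<1/2$, and put $r_E=t_E/(1-t_E)$. Each $E=\{\ell,\ell'\}$ has a reflection $\bar E=\{\bar\ell,\bar\ell'\}$ at time $1-t_E$.

For $I<J$ and $k,l<K$, consider the lines
$$\big((I,k+1),(J,l+1)\big)\quad\text{and}\quad\big((J,l),(I,k)\big).$$
The first is below the second at $t=0$, and above it by at most $2\eta$ at $t=1/2$. They therefore form a crossing in $\mathcal E$ with $t_E=\frac12-O(\eta)$. We call these crossings **gates**. A gate involves four distinct labels, and each line belongs to at most one gate.

### 4.2 Oscillating Patterns in the Last Coordinate

Put $\beta=(NK)^{-5}$ and $D=\mathbb Z+[-\frac16,\frac16]$. Choose a strictly positive, $1$-periodic trigonometric polynomial $\kappa$ with mean one such that
$$\int_{-1/6}^{1/6}\kappa*\kappa\ge1-\beta,$$
where $*$ is circular convolution. A Fejér kernel mixed with a constant will do. Write $\kappa_x=\kappa(\cdot-x)$.

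Choose frequencies $(\omega_E)_{E\in\mathcal E}$ that are linearly independent over the countable field generated by the $c_i$ and satisfy
$$\big|(1-2t_E)\,\omega_E-\tfrac12\big|\le\beta.\tag{3}$$
Each $E=\{(i,j),(i',j')\}\in\mathcal E$ assigns four factors to labels. The targets $j$ and $j'$ each receive $\kappa(t_E\omega_E\,\cdot)$. The sources $i$ and $i'$ receive $Q((1-t_E)\omega_E\,\cdot)$ and $Q'((1-t_E)\omega_E\,\cdot)$ respectively, where
$$(Q,Q')=\begin{cases}\big(\frac12(\kappa+\kappa_{1/3}),\ \frac12(\kappa+\kappa_{2/3})\big)&\text{if $E$ is a gate},\\[2pt] (\kappa_{1/3},\ \kappa_{2/3})&\text{otherwise.}\end{cases}$$
Let $\chi_i$ be the product of all factors received by $i$. Their frequencies are rationally independent, by the choice of the $\omega_E$ and the irrationality of $r_E$.

With $\lambda$ the logistic density and $h>0$ small, define probability densities
$$\mu_i(s)\propto\lambda(s)\,\chi_i(s/h),\qquad \nu_i(s)\propto\lambda(s-h)\,\chi_i(s/h).\tag{4}$$
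Since $|\lambda'|\le\lambda$, we have $\nu_i/\mu_i=1+O(h)$ uniformly. The patterns from a source and a target cancel out at most times and reappear at selected ones. This is the mechanism of plasma echoes (Gould et al., 1967).

### 4.3 The Outcome Laws and Their Small-Noise Flows

Fix $b,\sigma>0$ and draw a label $i=(I,k)$ uniformly. Given $i$, independently draw $\xi\sim\mathcal N(0,1)$, $U\sim\mathcal N(u^\circ_I,b^2\mathrm{Id})$ and $S\sim\mu_i$. Let $\mu$ be the law of
$$(c_i+\sigma\xi,\ U,\ \sigma S).$$
Define $\nu$ in the same way with $S\sim\nu_i$. The two laws have the same content marginal, and $\|g-1\|_\infty=O(h)$ uniformly in $\sigma$.

By linear equivariance, we may analyze flows after dividing the last coordinate by $\sigma$. We do so from now on. The training coupling is still computed in the original coordinates.

Lift the training coupling to the latent variables $(i,\xi_0,U_0,S_0)$ and $(j,\xi_1,U_1,S_1)$. By Lemma A.2, the lift converges in total variation as $\sigma\to0$ to a law $\gamma^*$ with two properties:

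- The pair $((i,U_0),(j,U_1))$ is symmetric, with a law that does not depend on the patterns or on $h$.
- Given this pair, $\xi_0,\xi_1,S_0,S_1$ are independent, with standard normal $\xi_0,\xi_1$, $S_0\sim\mu_i$ and $S_1\sim\nu_j$.

Under $\gamma^*$, let $q_{\ell,t}$ be the sub-probability density of $U_t=(1-t)U_0+tU_1$ on the event $(i,j)=\ell$. When $p=2$, this is just the probability of that event. Let $G_{\ell,t}$ be the conditional distribution function of $S_t=(1-t)S_0+tS_1$, and put
$$f_{\ell,t}(w)=q_{\ell,t}(u)\,G'_{\ell,t}(s).$$
These densities are $L^1$-continuous in $t$, because the endpoint pairs have joint densities. Symmetry gives $q_{\bar\ell,1-t}=q_{\ell,t}$.

At $\eta=0$, the density $q_{\ell,t}$ depends on $\ell$ only through its ordered pair of clusters. The two lines of a gate have opposite cluster pairs, and $t_E\to1/2$ as $\eta\to0$. By Lemma A.2, we can therefore fix $\eta$ so small that
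$$\|q_{\ell,t_E}-q_{\ell',t_E}\|_1\le\beta\quad\text{for every gate }E=\{\ell,\ell'\}.\tag{5}$$

By (1), the flows are tight in $C([0,1];\mathbb R^p)$ as $\sigma\to0$. We call any subsequential limit $Z=(Z^c,Z^u,Z^s)$ a **limit flow**, and write $Z^w=(Z^u,Z^s)$.

**Proposition 4.1 (Small-noise dynamics).** *In a limit flow, $Z^c$ follows a line $L_t$ that can change only at crossings. The pair $(L_t,Z_t^w)$ has density $f_{\ell,t}(w)$. At a crossing time this holds with either $L_{t-}$ or $L_{t+}$. Moreover:*

1. *While $L_t=\ell$, the quantile $G_{\ell,t}(Z^s_t)$ is constant.*
2. *At a crossing $\{\ell,\ell'\}$ at time $t$,*
$$\mathbb P(L_{t-}=\ell,\ L_{t+}=\ell',\ Z^w_t\in dw)=\min(f_{\ell,t},f_{\ell',t})(w)\,dw .$$

**Proposition 4.2 (Gates cancel the return).** *There is a universal constant $C$ such that the following holds for all sufficiently small $h$. In every limit flow, the first line $L_{0+}$ and the last line $L_{1-}$ have the same ordered pair of clusters with probability at least $1-C/K$.*

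The sample thus ends in the cluster toward which it first set out, and this gives Theorem 3.1.

## 5 Conclusion

Weak confounding makes the counterfactual law close to the observational law, but it does not make a flow-matching map close to the identity. For every training rule considered here, the worst-case edit is as large as the displacement of a training pair. A guarantee of content preservation therefore needs a short training coupling or additional structure, such as the independence in Theorem 3.3.

Our examples have fine structure that depends on $\delta$, and we give no rate for it. They do not contradict the geometric theorems or the experiments of Dance et al. (2026), and the generated distribution remains exactly correct. We have not treated trained networks or unregularized minibatch transport. It would be useful to know whether the same loss of content is possible for uniformly bounded densities.

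## References

- Ambrosio, L., Gigli, N., and Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser.
- Chewi, S., Eichinger, K., and Pooladian, A.-A. (2026). Near-Lipschitz stability of the Kim–Milman flow map. arXiv:2606.23383.
- Csiszár, I. (1975). I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* 3.
- Dance, H., Xi, J., Orbanz, P., and Bloem-Reddy, B. (2026). Debiased counterfactual generation via flow matching from observations. arXiv:2605.07665.
- Eckstein, S. and Nutz, M. (2022). Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. *SIAM J. Math. Anal.* 54.
- Gould, R. W., O'Neil, T. M., and Malmberg, J. H. (1967). Plasma wave echo. *Phys. Rev. Lett.* 19.
- Guan, Y., Balasubramanian, K., and Kasiviswanathan, S. P. (2026). Counterfactual generation via flow matching: coupling-sensitive end-to-end rates. arXiv:2610.01193.
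- Hertrich, J., Chambolle, A., and Delon, J. (2025). On the relation between rectified flows and optimal transport. arXiv:2505.19712.
- Lipman, Y., Chen, R. T. Q., Ben-Hamu, H., Nickel, M., and Le, M. (2023). Flow matching for generative modeling. *ICLR*.
- Liu, X., Gong, C., and Liu, Q. (2023). Flow straight and fast: learning to generate and transfer data with rectified flow. *ICLR*.
- Mena, G., Kuchibhotla, A. K., and Wasserman, L. (2025). Statistical properties of rectified flow. arXiv:2511.03193.
- Reu, T., et al. (2025). Gradient variance reveals failure modes in flow-based generative models. arXiv:2510.18118.
- Tong, A., et al. (2024). Improving and generalizing flow-based generative models with minibatch optimal transport. *TMLR*.
- Wang, Y., Wang, L., Liu, S., and Suzuki, T. (2026). Zero-flow encoders. arXiv:2602.00797.

## A Mathematical Appendix

### A.1 Technical Lemmas

Let $H$ be $C^1$ on $[t_1,t_2]\times\mathbb R^p$, with derivatives of at most linear growth. Along a straight path, put
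$$\dot H_t=\frac d{dt}H(t,Y_t),\qquad \mathcal V=\int_{t_1}^{t_2}|\dot H_t|\,dt.$$
For a finite measure $\gamma$ on endpoint pairs, define
$$\mathcal F_\gamma(H)=\int_{t_1}^{t_2}\big\|(Y_t)_\#(\dot H_t\,\gamma)\big\|\,dt,$$
where the norm is the total mass of the variation of a signed measure.

**Lemma A.1 (Flux bound).** *For every flow $Z$ of $\gamma$ and every finite measure $\gamma'$ with finite second moments,*
$$\mathbb E|H(t_2,Z_{t_2})-H(t_1,Z_{t_1})|\le\mathcal F_\gamma(H)\le\mathcal F_{\gamma'}(H)+\int\mathcal V\,d|\gamma-\gamma'|.$$

*Proof.* We have $\mathbb E[\dot H_t\mid Y_t]=(\partial_tH+v_t\cdot\nabla H)(t,Y_t)$. The same function evaluated at $Z_t$ is $\frac d{dt}H(t,Z_t)$. Since $Z_t\overset d=Y_t$, integration in time gives the first inequality. The second is the triangle inequality. ∎

Let $\Upsilon_0\sim\mu$ and $\Upsilon_1\sim\nu$ be defined on probability spaces with measures $P_0$ and $P_1$. Let $\Theta$ be the density of $\Gamma(\mu,\nu)$ with respect to $\mu\otimes\nu$. The **lift** of the training coupling is $\Theta(\Upsilon_0,\Upsilon_1)\,P_0\otimes P_1$. The next lemma is a standard type of stability statement; compare Eckstein and Nutz (2022).

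**Lemma A.2 (Continuity of training rules).** *The lift is continuous in total variation under $L^2$ convergence of $\Upsilon_0$ and $\Upsilon_1$. Consequently, $\Gamma(\mu,\nu)$ is $W_2$-continuous in $(\mu,\nu)$.*

*Proof.* The independent case is immediate. For finite $B$, the density of the lift is $B^2$ times the $(1,1)$ entry of the batch plan, averaged over the other batch members. That entry is a bounded continuous function of the batches, so bounded convergence applies.

For the full entropic rule, put $\mathsf c=\|\Upsilon_1-\Upsilon_0\|^2$. By data processing, the lift $\gamma_{\mathsf c}$ minimizes
$$\mathcal J_{\mathsf c}(\gamma)=\int\mathsf c\,d\gamma+\varepsilon\,\mathrm{KL}(\gamma\mid P_0\otimes P_1)$$
over couplings of $P_0$ and $P_1$. The Pythagorean inequality of Csiszár (1975) gives $\mathcal J_{\mathsf c}(\gamma)\ge\mathcal J_{\mathsf c}(\gamma_{\mathsf c})+\varepsilon\,\mathrm{KL}(\gamma\mid\gamma_{\mathsf c})$. Combining this with optimality for a second cost $\mathsf c'$,
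$$\varepsilon\,\mathrm{KL}(\gamma_{\mathsf c'}\mid\gamma_{\mathsf c})\le\int(\mathsf c-\mathsf c')\,d(\gamma_{\mathsf c'}-\gamma_{\mathsf c}).$$
The right side tends to zero by Cauchy–Schwarz, and Pinsker's inequality proves the first claim.

For the second claim, realize $W_2$-convergent laws by $L^2$-convergent random vectors. The first claim gives weak convergence of the couplings, and their second moments converge. ∎

Write $\mathrm e(x)=\exp(2\pi\sqrt{-1}\,x)$ and $\chi_i(\theta)=\sum_\zeta\hat\chi_i(\zeta)\mathrm e(\zeta\theta)$. Let $\lambda_t=\lambda_{1-t}$ be the density of the combination, with weights $1-t$ and $t$, of two independent logistic variables. Let $\Lambda_t$ be its distribution function.

**Lemma A.3 (Resonances).** *Fix $\ell=(i,j)$ and $t\in(0,1)$. As $h\to0$,*
$$G'_{\ell,t}(s)=\lambda_t(s-th)\,R_{\ell,t}(s/h)+O(h^2)\quad\text{in }L^1(ds),\tag{6}$$
*where*
$$R_{\ell,t}(\theta)=\sum_\zeta\hat\chi_i((1-t)\zeta)\,\hat\chi_j(t\zeta)\,\mathrm e(\zeta\theta)=R_{\bar\ell,1-t}(\theta).$$
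*If $\ell$ belongs to a gate $E$, then $R_{\ell,t_E}(\theta)=P_\ell(\omega_E\theta)$. Here $P_\ell$ is $Q*\kappa$ or $Q'*\kappa$, according to the factor that $E$ assigns to the source of $\ell$.*

*Proof.* Rational independence gives $\hat\chi_i(0)=1$, so the normalizing constants in (4) are $1+O(h^2)$. Expand
$$G'_{\ell,t}(s)=\int\mu_i(s-t\Delta)\,\nu_j(s+(1-t)\Delta)\,d\Delta.$$
A pair of frequencies $(\zeta_0,\zeta_1)$ contributes $\hat\chi_i(\zeta_0)\hat\chi_j(\zeta_1)\,\mathrm e((\zeta_0+\zeta_1)s/h)$ times
$$\int\lambda(s-t\Delta)\,\lambda(s+(1-t)\Delta-h)\;\mathrm e\!\left(\frac{((1-t)\zeta_1-t\zeta_0)\Delta}{h}\right)d\Delta .$$
If $t\zeta_0=(1-t)\zeta_1$, this integral equals $\lambda_t(s-th)$. Otherwise, two integrations by parts show that it is $O(h^2)$ in $L^1(ds)$. There are finitely many pairs, so (6) follows.

Now let $\ell$ belong to a gate $E$, and take $t=t_E$. The frequencies of $\chi_i$ and $\chi_j$ have the form
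$$\zeta_0=\sum_{F\in\mathcal E}\omega_F(1-t_F)(n_F+n'_Fr_F),\qquad \zeta_1=\sum_{F\in\mathcal E}\omega_F(1-t_F)(m_F+m'_Fr_F)$$
with integer coefficients. An unprimed coefficient can be nonzero only if the label is a source in $F$, and a primed one only if it is a target in $F$. By linear independence of the $\omega_F$, the resonance $r_E\zeta_0=\zeta_1$ means that
$$r_E(n_F+n_F'r_F)=m_F+m'_Fr_F\quad\text{for every }F.$$

Suppose that $F\ne E$ and $(n_F,n'_F)\ne(0,0)$. Then $r_E\in\mathbb Q(r_F)$. Since $r_E$ depends on four distinct variables $c_i$, the crossing $F$ involves those same four labels, each in exactly one role. Hence $n_Fn_F'=m_Fm_F'=0$, and $r_E$ is a rational multiple of $1$, $r_F$ or $1/r_F$. Unique factorization in (2), together with positivity, forces $r_E=r_F^{\pm1}$. This is impossible, because $r_E$ and $r_F$ are distinct and both less than one.

All coefficients with $F\ne E$ therefore vanish. For $F=E$, the label $i$ is only a source and $j$ is only a target, so the condition reads $n_E=m'_E$. The remaining sum is the Fourier series of $P_\ell(\omega_E\,\cdot)$. ∎

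### A.2 Main Results

**Proof of Proposition 4.1.** At each fixed time, $Z_t$ has the law of $(\ell(t),U_t,S_t)$, where $\ell=(i,j)$ is drawn under $\gamma^*$. This and path continuity give the statements preceding (1) and (2).

We apply Lemma A.1 with $\gamma'$ the image of $\gamma^*$ at noise level $\sigma$. Each function $H$ below satisfies $\mathcal V\le C_H(1+\|Y_1-Y_0\|)$, uniformly in $\sigma$. The latent marginals are fixed, so these variables are uniformly integrable. Hence the last term in Lemma A.1 tends to zero, and it suffices to estimate $\mathcal F_{\gamma'}$. For the same reason, we may ignore the event that $\sigma(|\xi_0|+|\xi_1|)$ exceeds a fixed positive constant.

*Part 1.* Take a compact interval in $(0,1)$ containing no crossing time. Let
$$H=\psi(c-\ell(t))\,G_{\ell,t}(s),$$
where the smooth cutoff $\psi$ equals one near zero and its support excludes all other lines. This function has bounded derivatives. Outside the ignored event,
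$$\dot H_t=\mathbf 1\{(i,j)=\ell\}\,\tfrac d{dt}G_{\ell,t}(S_t).$$
Given the labels, $(S_0,S_1)$ is independent of all other variables, and
$$\partial_tG_{\ell,t}(s)=-G'_{\ell,t}(s)\,\mathbb E[S_1-S_0\mid S_t=s,\ (i,j)=\ell].$$
The displayed expression for $\dot H_t$ therefore has conditional mean zero given $Y_t$. Thus $\mathcal F_{\gamma'}(H)\to0$, and the quantile is conserved in the limit. Continuity extends this across crossing times at which the line does not change.

*Part 2.* Let $t_*$ be the crossing time, and label the lines so that $\ell<\ell'$ before $t_*$. Work on a short window $|t-t_*|\le\tau$ containing no other crossing time.

Put $\sigma_t=\sigma\sqrt{(1-t)^2+t^2}$. Let $\Phi_\ell(t,c)$ and $\varphi_\ell(t,c)$ be the distribution function and density of $\mathcal N(\ell(t),\sigma_t^2)$. Under $\gamma^*$, on line $\ell$, the first coordinate has this law and is independent of $w$. Its conditional velocity is
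$$v_\ell=\dot\ell+\frac{\dot\sigma_t}{\sigma_t}(c-\ell(t)),\qquad\text{and}\qquad \partial_t\Phi_\ell=-\varphi_\ell v_\ell .$$

Let $\alpha_*=f_{\ell,t_*}/(f_{\ell,t_*}+f_{\ell',t_*})$. Approximate it in $L^1(f_{\ell,t_*}+f_{\ell',t_*})$ by a smooth function $\alpha(w)\in[0,1]$ with bounded gradient. Take
$$H=\psi(c)\big[\alpha(w)\Phi_\ell(t,c)+(1-\alpha(w))\Phi_{\ell'}(t,c)\big].$$
Here $\psi$ equals one near the two lines throughout the window and vanishes near all other lines. Along any straight path, $(c-\ell(t))/\sigma_t$ is constant or has at most one critical point. So $\Phi_\ell$ has variation at most two, as does $\Phi_{\ell'}$. This gives the required bound on $\mathcal V$.

Differentiating $\alpha$ contributes at most $C_\alpha\tau$ to $\mathcal F_{\gamma'}$. The remaining contribution from the two lines has signed density
$$\varphi_\ell\,\varphi_{\ell'}\,(v_{\ell'}-v_\ell)\,\big[\alpha f_{\ell',t}-(1-\alpha)f_{\ell,t}\big].$$
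The difference $v_{\ell'}-v_\ell$ is bounded. Also, $\int\varphi_\ell\varphi_{\ell'}\,dc$ is the $\mathcal N(0,2\sigma_t^2)$ density at $\ell(t)-\ell'(t)$. Its time integral is bounded uniformly in $\sigma$, because the lines have different slopes. Finally, at $t=t_*$ the bracket equals $(\alpha-\alpha_*)(f_{\ell,t_*}+f_{\ell',t_*})$.

Write $H_\pm$ and $w_\pm$ for the values along the flow at $t_*\pm\tau$. Lemma A.1 and $L^1$-continuity give
$$\mathbb E|H_+-H_-|\to0\quad\text{as $\sigma\to0$, then $\tau\to0$, then $\alpha\to\alpha_*$.}\tag{7}$$
By (1), we also have $\mathbb E|\alpha(w_+)-\alpha(w_-)|\le C_\alpha\tau$.

Up to terms vanishing in probability as $\sigma\to0$, the following statements hold.

- A sample near $\ell$ before the crossing has $H_-=\alpha(w_-)V$, where $V$ is asymptotically uniform on $[0,1]$ and independent of $w_-$.
- After the crossing, a sample near $\ell'$ has $H_+\le1-\alpha(w_+)$, while a sample near $\ell$ has $H_+\ge1-\alpha(w_+)$.

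For uniform $V$ and $\epsilon<1/2$, we have $\mathbb P(|\alpha V-(1-\alpha)|\le\epsilon)\le8\epsilon$, whatever the value of $\alpha$. So, up to an event whose probability vanishes in the limits of (7), the sample switches exactly when $\alpha V<1-\alpha$. The limiting density of such samples is
$$f_{\ell,t_*}\min\Big(1,\frac{1-\alpha_*}{\alpha_*}\Big)=\min(f_{\ell,t_*},f_{\ell',t_*}).$$
Switches in the opposite direction have the same density, since each line has the same density before and after $t_*$. ∎

**Proof of Proposition 4.2.** Call an event *negligible* if its probability is at most $C\beta+o(1)$ as $h\to0$, with $C$ universal. All estimates below are uniform over limit flows. For $E\in\mathcal E$, define the phases
$$\theta=\omega_EZ^s_{t_E}/h,\qquad\theta'=\omega_EZ^s_{1-t_E}/h .$$

*Step 1: samples pass through ordinary crossings.* Let $E\in\mathcal E$ not be a gate. On its first line,
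$$\omega_ES_{t_E}/h=(1-t_E)\omega_ES_0/h+t_E\omega_ES_1/h .$$
The two summands are independent. By the Riemann–Lebesgue lemma and rational independence of the frequencies, their laws modulo one converge to $\kappa_{1/3}$ and $\kappa$. Outside conditional probability $\beta+o(1)$, the phase therefore lies in $D+\frac13$. On the other line it similarly lies in $D+\frac23$.

These sets have disjoint interiors, so $\int\min(f_{\ell,t_E},f_{\ell',t_E})\le2\beta+o(1)$. By Proposition 4.1, switching at $E$ is negligible. The same argument applies to $\bar E$, with the two endpoints exchanged.

*Step 2: samples reverse at $t=1/2$.* By (6) and the symmetry of $q$,
$$\|f_{\ell,1/2}-f_{\bar\ell,1/2}\|_1=O(h^2),\qquad\|G_{\ell,1/2}-G_{\bar\ell,1/2}\|_\infty=O(h^2).\tag{8}$$
Hence failure to move from $\ell$ to $\bar\ell$ is negligible.

*Step 3: a gate acts exactly when the phase lies in $D$.* Let $E=\{\ell,\ell'\}$ be a gate. By Proposition 4.1, the probability that a sample at $E$ violates the rule "switch if and only if $\theta\in D$" is
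$$\int_{\theta\in D}|f_{\ell,t_E}-f_{\ell',t_E}|+2\int_{\theta\notin D}\min(f_{\ell,t_E},f_{\ell',t_E}).$$
By (5), Lemma A.3 and periodic averaging, its limit superior is at most
$$3\beta+\int_{-1/6}^{1/6}|P_\ell-P_{\ell'}|+2\int_{1/6}^{5/6}\min(P_\ell,P_{\ell'}).$$
Now $P_\ell$ and $P_{\ell'}$ share the summand $\frac12\kappa*\kappa$, which is concentrated on $D$. Their other summands are concentrated on $D+\frac13$ and $D+\frac23$. The expression is therefore at most $C\beta$. The same rule holds at $\bar E$, with $\theta'$ in place of $\theta$.

*Step 4: exactly one of the two phases lies in $D$.* Consider a sample leaving the gate $E$ on line $\ell$, and write $t=t_E$ and $\omega=\omega_E$. Suppose that none of the exceptional events of Steps 1 and 2 occurs. Since $\ell$ belongs to no other gate, the sample follows $\ell$ until time $1/2$ and then $\bar\ell$ until time $1-t$. Quantile conservation and (8) give
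$$G_{\ell,t}(Z^s_t)=G_{\bar\ell,1-t}(Z^s_{1-t})+O(h^2).\tag{9}$$

Let $\Psi$ be the antiderivative of $P_\ell$ for which $\Psi(x)-x$ is periodic with mean zero. Two integrations by parts, followed by Taylor's formula, give, uniformly in $s$ and for $t'\in\{t,1-t\}$,
$$\begin{aligned}
\int_{-\infty}^s\lambda_t(x-t'h)P_\ell(\omega x/h)\,dx
&=\Lambda_t(s-t'h)+\tfrac h\omega\lambda_t(s-t'h)\big[\Psi(\tfrac{\omega s}h)-\tfrac{\omega s}h\big]+O(h^2)\\
&=\Lambda_t\big(\tfrac h\omega\Psi(\tfrac{\omega s}h)-t'h\big)+O(h^2).
\end{aligned}$$
By Lemma A.3, equation (9) becomes
$$\Lambda_t\big(\tfrac h\omega\Psi(\theta)-th\big)=\Lambda_t\big(\tfrac h\omega\Psi(\theta')-(1-t)h\big)+O(h^2).$$
The density $\lambda_t$ is positive and continuous, and the laws of $Z^s_t$ and $Z^s_{1-t}$ are tight as $h\to0$. Consequently, on the event under consideration,
$$\Psi(\theta')-\Psi(\theta)=(1-2t)\omega+o(1)$$
in probability. By (3), this shift is within $\beta+o(1)$ of $1/2$.

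The map $\Psi$ induces a homeomorphism of $\mathbb R/\mathbb Z$. It sends $D$ to an arc of length $\int_{-1/6}^{1/6}P_\ell$, which is within $\beta$ of $1/2$. Among all samples leaving $E$ on $\ell$, the phase $\theta$ modulo one has limiting density $P_\ell$. So $\Psi(\theta)$ modulo one is asymptotically uniform, and it is negligible that it lies within $4\beta$ of an endpoint of the arc. Outside this event, the shift moves it from the arc to its complement or conversely. Thus exactly one of $\theta$ and $\theta'$ lies in $D$.

*Step 5: following a sample.* There are at most $(NK)^4$ crossings. The union of the exceptional events above has probability at most
$$C(NK)^4\beta+o(1)\le C/K+o(1).$$
Outside this union, suppose that the first line $\ell$ belongs to a gate $\{\ell,\ell'\}$. The sample switches at exactly one of $E$ and $\bar E$, so its itinerary is
$$\ell\to\ell'\to\bar\ell'\qquad\text{or}\qquad\ell\to\bar\ell\to\bar\ell' .$$
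In both cases it ends on $\bar\ell'$, which has the same ordered pair of clusters as $\ell$.

If the first line joins a cluster to itself, the sample ends on $\bar\ell$, which again has the same cluster pair. Every remaining line has an endpoint $(I,k)$ with $k\in\{1,K\}$. Both labels are uniformly distributed, so these lines have total probability at most $4/K$. ∎

**Proof of Theorem 3.1.** We may assume $\delta<1/4$. Let $\rho'$ be the law of $(c_i,U)$.

In a limit flow, let $(I,J)$ be the cluster pair of the first line, and let $J'$ be the target cluster of the last line. Letting $t\downarrow0$ and $t\uparrow1$ in Proposition 4.1 gives
$$\|\phi(Z_0)-y^\circ_I\|_{L^2}\le\eta+b\sqrt p,\qquad\|\phi(Z_1)-y^\circ_{J'}\|_{L^2}\le\eta+b\sqrt p .$$
The pair $(I,J)$ has the law of the cluster pair under $\gamma^*$, and the content marginal of $\gamma^*$ is $\Gamma(\rho',\rho')$. Proposition 4.2 gives $\mathbb P(J'\ne J)\le C/K$. Therefore
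$$W_2\Big(\mathrm{Law}(\phi(Z_0),\phi(Z_1)),\,\Gamma(\rho',\rho')\Big)\le4(\eta+b\sqrt p)+\frac{C}{\sqrt K}\max_{I,J}\|y^\circ_I-y^\circ_J\|.\tag{10}$$

Choose the parameters in the following order.

1. Choose the points $y^\circ_I$, the width $b$ and an upper bound for $\eta$. Do this so that the first term in (10), $W_2(\rho',\rho)$ and $W_2(\Gamma(\rho',\rho'),\Gamma(\rho,\rho))$ are each below $\delta/4$, for every $K$. This is possible by Lemma A.2.
2. Choose $K$ so that the second term in (10) is below $\delta/4$.
3. Choose $\eta$ to satisfy (5), and then choose the patterns.
4. Choose $h$ so that Proposition 4.2 applies and $\|g-1\|_\infty\le\delta^2$.

Every limit flow is then within $3\delta/4$ of $\Gamma(\rho,\rho)$. Along any weakly convergent sequence of flows with $\sigma\to0$, the endpoint laws converge in $W_2$, because their marginals do. By tightness, every flow therefore satisfies the asserted bound once $\sigma$ is small enough. For such $\sigma$ we may also ensure that $W_2(\mu,\rho)\le\delta$ in the original coordinates.

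It remains to realize $\mu$ and $\nu$ causally. Let $X\in\{-1,1\}$ and $\mathbb P(A=a)=\frac12$, with
$$\mathbb P(X=x\mid A=a)=\tfrac12,\qquad\mathbb P(X=x\mid A\ne a)=\tfrac12+x\delta .$$
Given $X=x$, draw the outcome independently of $A$ from
$$\mu+\frac x\delta(\nu-\mu),$$
and let both potential outcomes equal it. This law has a smooth positive density, whose ratio to that of $\mu$ is within $\delta$ of one. Its content marginal does not depend on $x$.

Averaging over $X$ given $A=a$ yields $\mu$. Averaging over $\mathbb P(X=x)=(1+x\delta)/2$ yields $\nu$. Finally, $\pi_a(x)=1/(2(1+x\delta))$ is within $\delta$ of $1/2$. The model belongs to $\mathcal M_\delta(\rho)$. ∎

**Proof of Corollary 3.2.** Along any sequence of models with $\delta\to0$, both $\mu$ and $\nu$ converge to $\rho$ in $W_2$. This gives the second limit. For the first limit, (1) and Lemma A.2 give the upper bound, and Theorem 3.1 gives the lower bound. The coupling $\Gamma(\rho,\rho)$ has a positive density with respect to $\rho\otimes\rho$, so its cost vanishes only when $\rho$ is a point mass. ∎

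**Proof of Theorem 3.3.** Let $F_t$ be the distribution function of $Y_t^1$ under $\mu\otimes\mu$, and put $H(t,y)=F_t(y^1)$. Then $F_0=F_1=F$. For $t<1$,
$$F_t(x)=\mathbb E\,F\Big(\frac{x-tY_1^1}{1-t}\Big),$$
and a symmetric formula holds for $t>0$. Hence $H$ is $C^1$, with derivatives of at most linear growth.

Under $\mu\otimes\mu$, the path of the first coordinate is independent of the other coordinates. As in Part 1 of the proof of Proposition 4.1, this gives $\mathbb E[\dot H_t\mid Y_t]=0$.

Apply Lemma A.1 with $\gamma'=\frac{g_++g_-}2\,\mu\otimes\mu$. Then $\mathcal F_{\gamma'}(H)=0$, and so
$$\mathbb E|F(Z_1^1)-F(Z_0^1)|\le\frac{g_+-g_-}2\;\mathbb E_{\mu\otimes\mu}\mathcal V .$$
The quantity $H(t,Y_t)$ is the conditional probability that an independent straight path, drawn from $\mu\otimes\mu$, lies below $Y_t$ in the first coordinate. Two straight paths exchange order at most once. Thus $\mathcal V$ is at most the conditional probability that they exchange order. Their orders at times zero and one are independent fair signs, so $\mathbb E_{\mu\otimes\mu}\mathcal V\le1/2$. ∎
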